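# Sharp Bounds on the Kullback-Leibler Divergence for von Mises-Fisher and Other Log-Concave Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the optimal $W_1$ transport-entropy inequality for the von Mises-Fisher (VMF) distribution, with all its cases of equality, in every dimension and at every concentration. The proof reduces inequalities on the boundary of a convex domain to inequalities on two points. It also gives a logarithmic Sobolev trace inequality with one sharp constant for all log-concave priors. Finally, it extends the sharp Sobolev trace inequality of Escobar and Beckner from the ball to every compact manifold of non-negative sectional curvature whose boundary has principal curvatures at least one.

## 1 Introduction

The VMF distribution [10] plays the part of the Gaussian on the sphere $S^{d-1}$. Diethe [8] sought bounds on its Kullback-Leibler (KL) divergence, with PAC-Bayes analysis in mind. The divergence between two VMF distributions has a closed form [13, 18]. A PAC-Bayes argument, however, compares the prior with every posterior. For a Gaussian prior this is done sharply by the transport-entropy and logarithmic Sobolev inequalities.

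We prove sharp counterparts for a VMF prior $p$ with concentration $\kappa$ and mean resultant length $A_d(\kappa)$:
$$
\frac{\kappa}{2A_d(\kappa)}\,W(q,p)^2\;\le\;\mathrm{KL}(q\|p)\;\le\;\frac12\int_{B^d}\Big|\nabla\log\frac qp\Big|^2q .
$$
Here $W$ is the Euclidean Wasserstein-1 distance. On the right, $q$ is extended to the unit ball $B^d$ in any smooth positive way. Both bounds are equalities for every VMF posterior of concentration $\kappa$.

For $d=1$ these are the Kearns-Saul inequality [12, 4] and the two-point logarithmic Sobolev inequality [7]. For $\kappa=0$ the upper bound is due to Beckner [2], and the lower bound with $d-1$ in place of the optimal $d$ follows from [17]. For $\kappa=0$ and $d=2$ the optimal constant follows from the classical Lebedev-Milin inequality. Logarithmic Sobolev inequalities for $\kappa>0$ have been studied with the gradient taken along the sphere, most recently for $d=2$ in [22]. We show that inequalities of that kind cannot give the correct transport constant, even in order of magnitude, when $\kappa\gg d$.

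Our proof works for all log-concave priors and for curved domains, where it bears on a conjecture of Wang [20]. That conjecture would extend the sharp trace inequality of Escobar [9] and Beckner [3] to manifolds with non-negative Ricci curvature and boundary principal curvatures at least one. Under non-negative sectional curvature, Xia and Xiong [21] proved the linearised inequality. Guo, Hang and Wang [11] reached exponents up to $1+4d/(5d-9)$ for $d\le8$. Under the same hypothesis we obtain every dimension and every exponent up to and including the critical one.

The method is localisation, which goes back to [19, 16]. Klartag [14] made it available on manifolds, and it was applied to sharp interior inequalities in [6]. The new step is a boundary version in which no constant is lost.

## 2 Preliminaries

### 2.1 Definitions

An *admissible domain* is a compact connected smooth Riemannian manifold $\Omega$ of dimension $d\ge2$, with non-negative sectional curvature, whose non-empty boundary $\Sigma$ has all principal curvatures at least $1$. The model is $\Omega=B^d$, $\Sigma=S^{d-1}$. Since $\Sigma$ is strictly convex, any two interior points are joined by a minimising geodesic in the interior. Distances and Lipschitz constants always refer to $\Omega$, so on the sphere they are Euclidean.

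A *prior* is a smooth function $p>0$ on $\Omega$ with $\int_\Sigma p=1$. We write
$$
\mathbb E_pF=\int_\Sigma Fp,\qquad v(p)=\int_\Omega p .
$$
For $d<N<\infty$, we call $p$ *$N$-concave* if $p^{1/(N-d)}$ is concave along geodesics. For $N=d$ this means that $p$ is constant, and for $N=\infty$ that $p$ is log-concave. The condition weakens as $N$ grows.

For a probability density $q$ on $\Sigma$, put
$$
\mathrm{KL}(q\|p)=\int_\Sigma q\log\frac qp,\qquad W(q,p)=\max_{\mathrm{Lip}(F)\le1}\big(\mathbb E_qF-\mathbb E_pF\big).
$$
We use the Gibbs variational inequality
$$
\mathrm{KL}(q\|p)\ge\mathbb E_qF-\log\mathbb E_pe^F,\tag{1}
$$
in which equality holds only if $q\propto e^Fp$.

For a positive function $f$ on a probability space, let
$$
D_s(f)=\frac{\|f\|_s^2-\|f\|_2^2}{s-2}\quad(s>2),\qquad D_2(f)=\lim_{s\downarrow2}D_s(f)=\mathbb E\Big[f^2\log\frac f{\|f\|_2}\Big].
$$
For $0\le t\le1$, we need the means
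$$
m_n(t)=\big((1-t)\alpha^{1/n}+t\beta^{1/n}\big)^n\;\ge\;m_\infty(t)=\alpha^{1-t}\beta^t .
$$

If $p$ is $N$-concave, the interior of $\Omega$ with the measure $p\,d\mathrm{vol}$ is geodesically convex and satisfies the curvature-dimension condition $CD(0,N)$. The following is therefore a special case of [14, Theorem 1.2].

**Needle decomposition (Klartag).** *Let $p$ be $N$-concave, and let $h$ be bounded and measurable with $\int_\Omega hp=0$. Then $p\,d\mathrm{vol}$ is a mixture of measures $\nu$, almost all of which satisfy $\int h\,d\nu=0$ and are of one of two kinds. Either $\nu$ is a point mass, or it is carried by a minimising geodesic and has a density $\rho$ in arc length with $\rho^{1/(N-1)}$ concave. For $N=\infty$, the last condition is that $\log\rho$ is concave.*

The next lemma follows from the comparison used by Xia and Xiong [21]. We include the proof. Let $r$ denote the distance to $\Sigma$.

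**Lemma 1.** *Every unit-speed geodesic $\gamma:(0,\ell)\to\Omega\setminus\Sigma$ satisfies $r(\gamma(u))\ge u(\ell-u)/2$.*

*Proof.* In the ball, $r\ge(1-|z|^2)/2$, and the right side is non-negative with second derivative $-1$ along lines. This proves the lemma in that case.

In general, fix $0<c<1$ and a point $z=\gamma(u_0)$. Let $\eta:[0,r_0]\to\Omega$ be a shortest unit-speed geodesic from $\Sigma$ to $z$. Write $\gamma'(u_0)=a\eta'(r_0)+bE(r_0)$, where $E$ is a parallel unit field normal to $\eta$ and $a^2+b^2=1$.

Consider a variation of $\eta$ whose starting point stays on $\Sigma$, whose end point moves along a geodesic, and whose normal part is $j(t)E(t)$. By the curvature assumptions, its second variation of length is at most
$$
\int_0^{r_0}j'(t)^2\,dt-j(0)^2 .
$$
Taking $j=1-t/r_0$ with the end point fixed shows that $r_0\le1$.

Now let the end point follow $\gamma$, and take $j=b(1-ct)/(1-cr_0)$. The length is a smooth upper bound for $r\circ\gamma$ that agrees with it at $u_0$. Its first derivative there is $a$, and its second derivative is at most
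$$
b^2\frac{c^2r_0-1}{(1-cr_0)^2}\le-\frac{cb^2}{1-cr_0}.
$$
Put $V=r-cr^2/2\ge0$, which is increasing in $r$ near $r_0$. Then $V\circ\gamma$ has at every point a smooth upper support with second derivative at most $-cb^2-ca^2=-c$.

Hence $V(\gamma(u))-cu(\ell-u)/2$ is concave. Its limits at both ends are non-negative, so it is non-negative. Use $r\ge V$ and let $c\to1$. ∎

We also need two inequalities on two points. Part (a) below is the Kearns-Saul inequality. Part (b) is in [7] for $s=2$, and its analogue for $s<2$ is in [15].

**Lemma 2.** *Give two points the probabilities $\alpha,\beta>0$, where $\alpha+\beta=1$.*

*(a) If $\alpha e^{F_0}+\beta e^{F_1}=1$, then*
$$
-(\alpha F_0+\beta F_1)\le\frac{(F_0-F_1)^2}{4}\int_0^1m_\infty(t)\,dt ,
$$
*and equality implies $F_0+F_1=0$.*

*(b) Let $2\le s<\infty$ and $n=s/(s-2)\in(1,\infty]$. For $f_0,f_1>0$,*
$$
D_s(f)\le\frac{(f_0-f_1)^2}{2}\Big(\int_0^1\frac{dt}{m_n(t)}\Big)^{-1}.
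$$

*Proof.* (a) Put $a=\frac12\log(\alpha/\beta)$ and $b=(F_0-F_1)/2$. Then $\int_0^1m_\infty=\tanh(a)/(2a)$, read as $1/2$ at $a=0$. The constraint says that
$$
-\tfrac12(F_0+F_1)=\log\cosh(a+b)-\log\cosh a .
$$
Since $\tanh(u)/u$ is strictly decreasing for $u>0$, the function $y\mapsto\log\cosh\sqrt y$ is strictly concave. Therefore
$$
\begin{aligned}
-(\alpha F_0+\beta F_1)&=\log\cosh(a+b)-\log\cosh a-b\tanh a\\
&\le\frac{\tanh a}{2a}\big((a+b)^2-a^2\big)-b\tanh a=\frac{\tanh a}{2a}\,b^2 .
\end{aligned}
$$
Equality forces $(a+b)^2=a^2$, and then the constraint gives $F_0+F_1=0$.

(b) By continuity we may assume that $s>2$ and $\alpha\ne\beta$. Define $\Phi$ on $[1,\infty)$ by $\Phi(\cosh2u)=(2\cosh su)^{2/s}$. For $u>0$,
$$
\frac{d}{du}\log\Phi'(\cosh2u)=2\big(k(s)-k(2)\big),\qquad k(s)=\tanh su+\frac{s}{\sinh2su}.
$$
With $y=2su$ and $s\ge2$,
$$
k'(s)\sinh^2y=\frac ys(\cosh y-1)+\sinh y-y\cosh y\le(\cosh y+1)\Big(\tanh\frac y2-\frac y2\Big)<0 .
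$$
So $\Phi$ is concave.

Write $\alpha^{1/s}f_0=Re^u$ and $\beta^{1/s}f_1=Re^{-u}$. Then $\|f\|_s^2=R^2\Phi(\cosh2u)$, and both $R^2$ and $R^2\cosh2u$ are quadratic forms in $f$. Bound $\Phi$ by its tangent at $\cosh2u_0$, where $u_0=\frac1{2s}\log(\alpha/\beta)$. This gives a quadratic form $Q$ with $Q(f)\ge\|f\|_s^2$ for positive $f$. Equality holds when $u=\pm u_0$, and in particular at
$$
f=(1,1)\qquad\text{and}\qquad f=(\beta^\theta,\alpha^\theta),\quad\theta=2/s .
$$

At $(1,1)$ the functions $Q(f)$, $\|f\|_s^2$ and $\|f\|_2^2$ have the same gradient. Hence $Q(f)=\|f\|_2^2+C(f_0-f_1)^2$ for some $C$. Evaluating at the second point gives
$$
C=\frac{\alpha\beta^\theta-\beta\alpha^\theta}{\alpha^\theta-\beta^\theta}.
$$
Finally, $\theta=1-1/n$ and $s-2=2/(n-1)$, so
$$
\int_0^1\frac{dt}{m_n(t)}=\frac{\beta^{-\theta}-\alpha^{-\theta}}{(n-1)(\alpha^{1-\theta}-\beta^{1-\theta})}=\frac{s-2}{2C}.\qquad∎
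$$

### 2.2 The von Mises-Fisher distribution

For a unit vector $\mu$ and $\kappa\ge0$, the distribution $M_d(\mu,\kappa)$ has density
$$
p(x)=c_d(\kappa)e^{\kappa\mu'x},\qquad c_d(\kappa)=\frac{\kappa^{d/2-1}}{(2\pi)^{d/2}I_{d/2-1}(\kappa)},
$$
where $c_d$ is strictly decreasing. Its mean is $A_d(\kappa)\mu$, with $A_d=I_{d/2}/I_{d/2-1}$. The calculation in [8] takes the mean to be $\mu$, and we do not use its conclusions.

The same formula defines a log-concave prior on $B^d$. The divergence theorem, applied to the field $p\mu$, gives
$$
v(p)=\frac{A_d(\kappa)}{\kappa}=:v_d(\kappa),\qquad v_d(0)=\frac1d .\tag{2}
$$
We have $v_d(\kappa)\le\min(1/d,1/\kappa)$, because the spherical averages of $p$ increase with the radius and $A_d\le1$.

## 3 KL-Divergence for Log-Concave Priors

### 3.1 General Case

Throughout, $\Omega$ is an admissible domain. We first show that an inequality between an integral over $\Sigma$ and an integral over $\Omega$ can fail only if it fails on a single chord.

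**Lemma 3.** *Let $p$ be $N$-concave and put $n=N-1$. Let $\varphi,\psi$ and $G\ge0$ be continuous on $\Omega$, with $\psi\le0$ at every zero of $\varphi$ in $\Sigma$. Suppose that*
$$
\mathbb E_p\varphi=0,\qquad\mathbb E_p\psi>\int_\Omega Gp .
$$
*Then there are points $x_0,x_1\in\Sigma$ at distance $\ell>0$, a constant-speed shortest path $\gamma:[0,1]\to\Omega$ from $x_0$ to $x_1$, and $\alpha,\beta>0$ with $\alpha+\beta=1$, such that*
$$
\alpha\varphi(x_0)+\beta\varphi(x_1)=0,\qquad\alpha\psi(x_0)+\beta\psi(x_1)>\frac{\ell^2}2\int_0^1G(\gamma(t))\,m_n(t)\,dt .\tag{3}
$$

*Proof.* Choose $\delta>0$ with $\mathbb E_p\psi-\delta>\int_\Omega Gp$. Let $\chi_\varepsilon=\varepsilon^{-1}\mathbf 1_{\{r<\varepsilon\}}$. As $\varepsilon\to0$, the measure $\chi_\varepsilon\,d\mathrm{vol}$ converges weakly to surface measure on $\Sigma$. So there are constants $c_\varepsilon\to0$ such that, for small $\varepsilon$,
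$$
\int_\Omega(\varphi-c_\varepsilon)\chi_\varepsilon p=0,\qquad\int_\Omega(\psi-\delta)\chi_\varepsilon p>\int_\Omega Gp .
$$

Apply the needle decomposition to $h=(\varphi-c_\varepsilon)\chi_\varepsilon$. Some component $\nu_\varepsilon$, of finite mass and of one of the two stated kinds, satisfies
$$
\int(\varphi-c_\varepsilon)\chi_\varepsilon\,d\nu_\varepsilon=0,\qquad\int(\psi-\delta)\chi_\varepsilon\,d\nu_\varepsilon>\int G\,d\nu_\varepsilon\ge0 .\tag{4}
$$
In particular $\chi_\varepsilon\nu_\varepsilon\ne0$. Rescale $\nu_\varepsilon$ so that $\pi_\varepsilon=\chi_\varepsilon\nu_\varepsilon$ is a probability measure. Let $\gamma_\varepsilon:[0,1]\to\Omega$ parametrise the support of $\nu_\varepsilon$ at constant speed $\ell_\varepsilon\ge0$.

By compactness, along a subsequence we have $\ell_\varepsilon\to\ell$, $\gamma_\varepsilon\to\gamma$ uniformly, and $\pi_\varepsilon\to\pi$ weakly. Here $\gamma$ is a shortest path of speed $\ell$, and $\pi$ is a probability measure on $\Sigma\cap\gamma([0,1])$. By (4),
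$$
\int\varphi\,d\pi=0,\qquad\int\psi\,d\pi\ge\delta .
$$
The assumption on the zeros of $\varphi$ shows that $\pi$ is not a point mass. Thus $\ell>0$, and $\nu_\varepsilon$ has a density $\rho_\varepsilon$ on $(0,\ell_\varepsilon)$ for small $\varepsilon$.

By Lemma 1, $\pi_\varepsilon$ is carried by the set $\{u:u(\ell_\varepsilon-u)<2\varepsilon\}$. This set consists of two end intervals, each of length $(2\varepsilon/\ell)(1+o(1))$. Hence $\pi$ has masses $\alpha,\beta>0$ at $x_0=\gamma(0)$ and $x_1=\gamma(1)$, and no other mass.

The integral of $\rho_\varepsilon/\varepsilon$ over the first interval is at least $\alpha-o(1)$. That interval therefore contains a point where $\rho_\varepsilon\ge\alpha\ell/2-o(1)$. Likewise the second contains a point where $\rho_\varepsilon\ge\beta\ell/2-o(1)$. Concavity of $\rho_\varepsilon^{1/n}$, or of $\log\rho_\varepsilon$, between these two points gives
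$$
\liminf_{\varepsilon\to0}\rho_\varepsilon(t\ell_\varepsilon)\ge\frac\ell2\,m_n(t),\qquad0<t<1 .
$$
Applying Fatou's lemma in (4), we obtain
$$
\int\psi\,d\pi-\delta\ge\frac{\ell^2}2\int_0^1G(\gamma(t))\,m_n(t)\,dt .\qquad∎
$$

The means $m_n$ in (3) are exactly those that appear in Lemma 2. This is why the constants below are sharp.

**Theorem 1.** *Let $p$ be a log-concave prior on an admissible domain $\Omega$.*

*(i) Every $L$-Lipschitz function $F$ on $\Sigma$ satisfies*
$$
\log\mathbb E_pe^F\le\mathbb E_pF+\tfrac12v(p)L^2 ,\tag{5}
$$
*and every probability density $q$ on $\Sigma$ satisfies*
$$
W(q,p)^2\le2\,v(p)\,\mathrm{KL}(q\|p).\tag{6}
$$

*(ii) Every smooth $q>0$ on $\Omega$ with $\int_\Sigma q=1$ satisfies*
$$
\mathrm{KL}(q\|p)\le\frac12\int_\Omega\Big|\nabla\log\frac qp\Big|^2q .\tag{7}
$$

*(iii) Suppose that $p$ is $N$-concave with $N<\infty$. Let $2<s\le2(N-1)/(N-2)$, with any finite $s>2$ allowed if $N=2$. Then every smooth $f$ on $\Omega$ satisfies*
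$$
\big(\mathbb E_p|f|^s\big)^{2/s}\le\mathbb E_pf^2+(s-2)\int_\Omega|\nabla f|^2p .\tag{8}
$$

*Proof.* (i) Extend $F$ to an $L$-Lipschitz function on $\Omega$, and add a constant so that $\mathbb E_pe^F=1$. If (5) fails, Lemma 3 applies with
$$
N=\infty,\qquad\varphi=e^F-1,\qquad\psi=-F,\qquad G=L^2/2 .
$$
Writing $F_i=F(x_i)$, we obtain $\alpha e^{F_0}+\beta e^{F_1}=1$ and
$$
-(\alpha F_0+\beta F_1)>\frac{L^2\ell^2}4\int_0^1m_\infty\ge\frac{(F_0-F_1)^2}4\int_0^1m_\infty .
$$
This contradicts Lemma 2(a).

The passage to (6) is the duality of Bobkov and Götze [5]. Let $F$ be $L$ times a maximiser in the definition of $W=W(q,p)$, where $L=W/v(p)$. By (1) and (5),
$$
\mathrm{KL}(q\|p)\ge\mathbb E_qF-\log\mathbb E_pe^F\ge LW-\tfrac12v(p)L^2=\frac{W^2}{2v(p)} .\tag{9}
$$

(ii) and (iii). We prove that
$$
D_s(f)\le\int_\Omega|\nabla f|^2p\tag{10}
$$
for smooth $f>0$, where $D_s$ is taken under $p$ on $\Sigma$. For $s=2$ and $f=\sqrt{q/p}$, this is (7). For $s>2$, applying it to $\sqrt{f^2+\varepsilon}$ and letting $\varepsilon\to0$ gives (8).

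Put $n=s/(s-2)$. In both cases $p$ is $(n+1)$-concave. Normalise so that $\mathbb E_pf^s=1$, and set
$$
\varphi=f^s-1,\qquad G=|\nabla f|^2,\qquad\psi=\begin{cases}(1-f^2)/(s-2),&s>2,\\ f^2\log f,&s=2.\end{cases}
$$
Then $\psi=0$ wherever $\varphi=0$. Moreover, under any probability measure for which $\varphi$ has mean zero, the mean of $\psi$ is $D_s(f)$.

Suppose that (10) fails. Lemma 3 gives a two-point distribution under which
$$
\begin{aligned}
D_s(f)&>\frac{\ell^2}2\int_0^1|\nabla f(\gamma(t))|^2m_n(t)\,dt\\
&\ge\frac12\Big(\ell\int_0^1|\nabla f(\gamma(t))|\,dt\Big)^2\Big(\int_0^1\frac{dt}{m_n(t)}\Big)^{-1}&&\text{(Cauchy-Schwarz)}\\
&\ge\frac{(f(x_0)-f(x_1))^2}2\Big(\int_0^1\frac{dt}{m_n(t)}\Big)^{-1}.
\end{aligned}
$$
This contradicts Lemma 2(b). ∎

Every smooth positive density on $S^{d-1}$ has a log-concave extension to $B^d$: multiply any smooth positive extension by $e^{C(1-|z|^2)}$ with $C$ large. So (6) and (7) apply to all such priors, with a strength that depends on the extension.

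Both constants are optimal for every axially symmetric log-concave prior $p(z)=h(\mu'z)$ on $B^d$. To see this, take a unit vector $e\perp\mu$. The divergence theorem gives
$$
\mathbb E_p(e'x)=0,\qquad\mathbb E_p(e'x)^2=v(p).\tag{11}
$$
For $q=(1+\varepsilon e'z)p$ we then have $W(q,p)\ge\varepsilon v(p)$, while both sides of (7) equal $\varepsilon^2v(p)/2+o(\varepsilon^2)$.

### Special case: VMF prior

For a VMF prior the bounds are attained, even by posteriors far from the prior.

**Theorem 2.** *Let $p=M_d(\mu_p,\kappa)$, with $d\ge2$ and $\kappa\ge0$. Then*
$$
\frac{W(q,p)^2}{2v_d(\kappa)}\le\mathrm{KL}(q\|p)\le\frac12\int_{B^d}\big|\nabla\log q-\kappa\mu_p\big|^2q .\tag{12}
$$
*The lower bound holds for every probability density $q$ on $S^{d-1}$, and the upper bound for every smooth positive extension of such a density to $B^d$. Both constants are optimal. Equality holds throughout when $q=M_d(\mu_q,\kappa)$ for some $\mu_q$, and these are the only cases of equality in the lower bound.*

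*Proof.* The bounds and their optimality follow from Theorem 1, (2) and (11). Write $v=v_d(\kappa)$. For $q=M_d(\mu_q,\kappa)$,
$$
\mathrm{KL}(q\|p)=\kappa A_d(\kappa)(1-\mu_p'\mu_q)=\tfrac12v\kappa^2|\mu_q-\mu_p|^2 .
$$
By (2), this is the right side of (12). Linear test functions give $W(q,p)\ge v\kappa|\mu_q-\mu_p|$, so the lower bound is an equality too.

Conversely, suppose that $q\ne p$ gives equality in the lower bound. Then both inequalities in (9) are equalities. Thus $q=e^Fp$, where $F$ is $L$-Lipschitz with $L>0$ and
$$
\mathbb E_pe^F=1,\qquad-\mathbb E_pF=vL^2/2 .
$$
Extend $F$ to an $L$-Lipschitz function on $B^d$. We will show that $F$ is linear.

Fix an interior point $z$. Let $b$ be continuous, with $0\le b\le\varepsilon<1$ and $b(z)>0$, and supported within distance $\varepsilon$ of $z$. Apply Lemma 3 with the *constant* prior, so that $n=d-1$, and with
$$
\varphi=(e^F-1)p,\qquad\psi=-Fp,\qquad G=\tfrac12L^2(1-b)p .
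$$
Put $a_0=\alpha p(x_0)$, $a_1=\beta p(x_1)$ and $F_i=F(x_i)$. Then $a_0e^{F_0}+a_1e^{F_1}=a_0+a_1$, and
$$
\begin{aligned}
\frac{L^2\ell^2}4\int_0^1\big((1-b)p\big)(\gamma(t))\,m_n(t)\,dt&<-(a_0F_0+a_1F_1)\\
&\le\frac{(F_0-F_1)^2}4\int_0^1a_0^{1-t}a_1^t\,dt\\
&\le\frac{L^2\ell^2}4\int_0^1p(\gamma(t))\,m_n(t)\,dt .
\end{aligned}\tag{13}
$$
The second step is Lemma 2(a) for the weights $a_i/(a_0+a_1)$. The third uses $a_0^{1-t}a_1^t=p(\gamma(t))\,m_\infty(t)$. Comparing the two ends of (13), the chord must meet the support of $b$.

Let $\varepsilon\to0$ along a subsequence on which $x_0$, $x_1$ and $\alpha$ converge. The limiting chord passes through $z$, so its length $\ell$ is positive. In the limit all four quantities in (13) are equal, and they are positive because $n<\infty$. Neither $\alpha$ nor $\beta$ vanishes in the limit, since the constraint would then give $a_0F_0+a_1F_1=0$.

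Equality in the second step gives $F_0+F_1=0$, and equality in the third gives $|F_0-F_1|=L\ell$. Label the ends so that $F_1=L\ell/2$, and put $\omega=(x_1-x_0)/\ell$. For all $y\in B^d$,
$$
L\ell/2-L|y-x_1|\;\le\;F(y)\;\le\;-L\ell/2+L|y-x_0| .
$$
Since $\omega'x_1=-\omega'x_0=\ell/2$, both bounds have value $L\omega'z$ and gradient $L\omega$ at $y=z$. Hence $F$ is differentiable at $z$, and $F(z)=z'\nabla F(z)$.

This holds at every interior point. So $F(0)=0$, and $F(tz)/t$ is constant for $0<t\le1$. Letting $t\to0$ gives $F(z)=u'z$, where $u=\nabla F(0)$. Therefore $q(x)=c_d(\kappa)e^{(\kappa\mu_p+u)'x}$. Since $q$ integrates to one and $c_d$ is strictly decreasing, $|\kappa\mu_p+u|=\kappa$. ∎

In PAC-Bayes terms, every $L$-Lipschitz $F$ and every posterior $q$ satisfy the change-of-measure bound
$$
\mathbb E_qF\le\mathbb E_pF+L\sqrt{2v_d(\kappa)\,\mathrm{KL}(q\|p)},
$$
and the constant cannot be lowered. One may also apply (5) under a VMF *posterior* $q=M_d(\mu_q,\kappa_q)$, with $F=\log(p/q)$. For an arbitrary positive Lipschitz density $p$ on the sphere this gives
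$$
\mathrm{KL}(q\|p)\le\tfrac12v_d(\kappa_q)\,\mathrm{Lip}\big(\log(q/p)\big)^2 ,
$$
which is an upper bound of the kind sought in [8].

The use of the ball matters. For $p=M_d(\mu,\kappa)$ and $q=M_d(-\mu,\kappa)$, we have $\mathrm{KL}(q\|p)=2\kappa A_d(\kappa)$. By (11), the relative Fisher information along the sphere is $4(d-1)\kappa A_d(\kappa)$. The usual logarithmic Sobolev constant is therefore at least $1/(d-1)$ for every $\kappa>0$. Herbst's argument passes that constant unchanged to (5), whereas the true constant in (5) is at most $1/\kappa$.

### Special case: uniform prior

A constant prior is $d$-concave and has $v(p)=|\Omega|/|\Sigma|$. Theorem 1 then reads as follows.

**Corollary.** *Let $\Omega$ be an admissible domain of dimension $d\ge3$, and let $2<s\le2(d-1)/(d-2)$. Every smooth $f$ satisfies*
$$
\Big(\frac1{|\Sigma|}\int_\Sigma|f|^s\Big)^{2/s}\le\frac1{|\Sigma|}\int_\Sigma f^2+\frac{s-2}{|\Sigma|}\int_\Omega|\nabla f|^2 .\tag{14}
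$$
*If $p$ is uniform on $\Sigma$, every probability density $q$ satisfies*
$$
\mathrm{KL}(q\|p)\ge\frac{|\Sigma|}{2|\Omega|}\,W(q,p)^2 .\tag{15}
$$
*Both constants are optimal on $B^d$, where $|\Sigma|/|\Omega|=d$.*

*Proof.* Take $N=d$ in Theorem 1. On $B^d$, expanding (14) to second order at $f=1+\varepsilon z_1$ shows that $s-2$ cannot be lowered. Optimality in (15) was shown after (11). ∎

Inequality (14) is the one predicted by Wang's conjecture [20]. On the ball it is the Escobar-Beckner inequality [9, 3]. Linearising it at $f=1$ recovers the theorem of Xia and Xiong [21] that the first non-zero Steklov eigenvalue is at least $1$. To our knowledge, the critical case is new even for convex bodies in $\mathbb R^d$.

On the sphere, (5) with $v(p)=1/d$ implies Gaussian tails $e^{-dt^2/2}$ for 1-Lipschitz functions. Tail bounds with this exponent were already known [1].

## 4 Conclusions

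The optimal $W_1$ transport-entropy constant of the VMF distribution is $A_d(\kappa)/\kappa$, and the extremal posteriors are exactly the rotations of the prior. The same reduction to chords gives sharp logarithmic Sobolev and Sobolev trace inequalities on all admissible domains. Lemma 1 needs sectional curvature, so we make no claim under a Ricci bound alone. We also do not address the stronger part of Wang's conjecture, which concerns uniqueness of solutions of the Euler-Lagrange equation of (14).
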